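\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,fullpage}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A free lunch for estimation of a single causal parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing between an unbiased benchmark and a more precise but possibly biased estimator is widely thought to have a price when the target is scalar. Lower risk where the candidate is valid must be paid for with higher risk elsewhere. We show that this price need not be paid when the choice is whether to adjust for potential confounders.

In the Gaussian linear model with $n$ observations, $p$ controls and all parameters unknown, we give an explicit weighted average of the adjusted and the unadjusted treatment coefficient. If $p(n-p)/n\ge 81$, its mean-squared error is strictly below that of the adjusted coefficient at every parameter value. If confounding is weak, it asymptotically collects $88\%$ of the gain of an oracle who knows that adjustment is unnecessary. When $p$ is proportional to $n$, this is a fixed fraction of the total risk.

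An asymptotic version allows non-Gaussian errors and many candidate adjustment sets, and collects $90\%$ of the gain. It comes with confidence intervals that remain valid when all candidates are biased, are never longer than the benchmark interval, and are shorter to first order when some candidate is adequate.
\end{abstract}

\section{Introduction}

An analyst often has a trusted but noisy estimator of a causal effect, together with more precise estimators that rest on doubtful assumptions. \citet{roth} proposes to choose among them by estimating their mean-squared errors. The selected estimator gains when a candidate is nearly unbiased, and does worse than the benchmark when the bias is moderate. That paper shows that the loss fades as the dimension of the target grows. For a one-dimensional target it regards the loss as unavoidable, by the classical theory of superefficiency.

Most causal questions, however, concern one number. We ask whether a single treatment effect can be estimated with nearly the precision of a valid candidate while never doing worse than the benchmark. We study the question for covariate adjustment, where it arises in several forms.

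\paragraph*{Many potential confounders.} Adjusting for $p$ unnecessary controls inflates the variance of least squares by a factor of about $n/(n-p)$. Omitting necessary controls causes bias.

\paragraph*{Sparse adjustment.} Double selection \citep{bch} avoids the inflation if a few controls account for the confounding. This assumption can be fragile in practice \citep{kmr}.

\paragraph*{Fixed effects.} In twin studies and short panels, the within-group estimator is protected against group-level confounding. It can have twice the variance of the pooled estimator.

\subsection{Related work}

For two jointly normal scalar estimators with unrestricted bias, the unbiased one is admissible. The resulting trade-off is studied by \citet{bickel} and \citet{aks}, and \citet{lbd} develop a sensitivity analysis for it. Uniform improvements by shrinkage toward a biased estimator have been obtained for targets of dimension at least three \citep{gs}.

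For one regression coefficient, \citet{lm} and \citet{akk} improve on the fully adjusted regression given a bound on the effect of the controls. \citet{akk} also show that, for a fixed design, the bound cannot usefully be chosen from the data when forming confidence intervals. \citet{km} shorten intervals by assuming the signs of some coefficients. Our procedures take no bound or sign as input. \citet{kmr} test sparsity with a Hausman statistic and with a comparison of residual sums of squares. We combine statistics of these two kinds, but use them for estimation.

Closest to our work is the ancillarity paradox of \citet{brown}. He shows that the least-squares intercept is inadmissible when there are at least two random covariates with known mean. \citet{spiess} dominates the adjusted estimator of a treatment effect when the treatment is independent of the controls, and describes this exogeneity as essential. In both settings the unadjusted estimator is known to be unbiased. Here its bias is unknown and arbitrary.

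Several ingredients are classical. \citet{stein} improves the usual estimator of a normal variance by using the non-negativity of a noncentrality parameter, and \citet{rukhin} relates that problem to estimating a non-negative normal mean. \citet{rsf} study improved estimation of linear functions of a normal mean under one or two inequality constraints. Our limiting problem has this form. Truncating an estimate of a non-negative quantity is also the idea behind the modified criterion of \citet{roth}.

\subsection{Our contribution}

Omitted-variable bias is an inner product, and hence a difference of two squared norms. The benchmark implicitly subtracts unbiased estimates of both norms, and these estimates are often negative. The problem therefore contains two inequality constraints that require no assumption about confounding.

We use these constraints to construct a closed-form estimator that dominates the benchmark in finite samples (Theorem~\ref{thm:dom}) and collects $88\%$ of the oracle's gain (Theorem~\ref{thm:share}). To our knowledge, no uniform improvement of first order has been available for a single coefficient under unrestricted confounding. We extend the construction to many candidates and non-Gaussian errors (Theorem~\ref{thm:many}) and to confidence intervals (Theorem~\ref{thm:ci}). A smaller uniform improvement exists with as few as two controls (Theorem~\ref{thm:few}).

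\subsubsection{Outline}

Section~\ref{sec:method} describes the estimators and Section~\ref{sec:theory} states their guarantees. Section~\ref{sec:app} works out two applications. All proofs are in the supplement.

\section{Combining adjusted and unadjusted estimators}\label{sec:method}

We first fix the model, and then describe the method for one and for many candidates.

\subsection{Setting and notation}

We observe a treatment $T\in\mathbb R^n$, an outcome $Y\in\mathbb R^n$ and controls $Z\in\mathbb R^{n\times p}$ of rank $p<n$, with
\begin{equation*}
T=Z\gamma+v,\qquad Y=\theta T+Z\beta+\epsilon .
\end{equation*}
The target is $\theta\in\mathbb R$. The risk $R(\tilde\theta)=\E[(\tilde\theta-\theta)^2]$ averages over $v$ and $\epsilon$. We hold $Z$ fixed, and random controls are covered by conditioning. Let $P$ be the projection onto the column space of $Z$, write $[t]_+=\max(t,0)$, and put
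\begin{equation*}
m=n-p,\qquad \kappa=p/n,\qquad \bar\kappa=1-\kappa,\qquad \nu=pm/n .
\end{equation*}
The benchmark is the long regression and the candidate is the short regression,
\begin{equation*}
\hat\theta^{(0)}=\frac{T^\intercal(I-P)Y}{T^\intercal(I-P)T},\qquad \hat\theta^{(1)}=\frac{T^\intercal Y}{T^\intercal T}.
\end{equation*}
We use four sums of squares,
\begin{equation*}
a_1=\|PT\|^2,\quad a_2=\min_t\|P(Y-tT)\|^2,\quad s_1=\|(I-P)T\|^2,\quad s_2=\min_t\|(I-P)(Y-tT)\|^2,
\end{equation*}
and we write $x=a_1/(a_1+s_1)$.

\subsection{The method}

Define
\begin{equation*}
F_1=\frac{a_1/p}{s_1/m},\qquad F_2=\frac{a_2/p}{s_2/m},\qquad h=\sqrt{\frac{\kappa x s_2}{s_1}},\qquad W=\frac{\hat\theta^{(1)}-\hat\theta^{(0)}}{h}.
\end{equation*}
The ratios $F_1$ and $F_2$ measure how well the controls predict the treatment and the outcome. The statistic $W$ is a rescaled Hausman statistic.

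Bias can arise only if the controls predict both variables. Indeed, if the Gram matrices of $P[T,Y]$ and $(I-P)[T,Y]$ are replaced by their expectations, then $2|W|\le F_1+F_2-2$. A larger discrepancy between the two estimators must be partly noise, and we can move toward the short regression by the excess. Let
\begin{equation*}
\delta=\frac{2}{\sqrt\nu}-\frac{18}{\nu},\qquad L_\pm=2+\delta\pm2W-F_1-F_2,\qquad Q=(2+|W|)^2+[F_1-1]_++[F_2-1]_+ .
\end{equation*}
The proposed estimator is
\begin{equation}\label{eq:est}
\hat\theta=\hat\theta^{(0)}+h\,\frac{[L_+]_+-[L_-]_+}{Q}.
\end{equation}
Since $Q\ge4$, it equals $(1-\hat w)\hat\theta^{(0)}+\hat w\hat\theta^{(1)}$ for some $\hat w\in[0,1]$. Under weak confounding $Q$ is close to $4$. Its growth away from that regime protects against strong confounding.

\subsubsection{Many candidates}

Now let $\hat\theta^{(g)}$, $g=1,\ldots,G$, be the least-squares estimators that adjust for fixed subspaces of the column space of $Z$. Denote the projections onto these subspaces by $P_g$. With $\hat\tau^2=s_1/m$ and $\hat\sigma^2=s_2/m$, form two synthetic responses and record how well the best candidate fits each:
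\begin{equation*}
Y_\pm=\frac1{\sqrt2}\Big(\frac{T}{\hat\tau}\mp\frac{Y-\hat\theta^{(0)}T}{\hat\sigma}\Big),\qquad
U_\pm=\sqrt{\frac{m}{2np}}\Big(\min_{1\le g\le G}\|(I-P_g)Y_\pm\|^2-n\Big).
\end{equation*}
Each $U_\pm$ is a standardized estimate of a squared approximation error. We set
\begin{equation}\label{eq:many}
\check\theta=\hat\theta^{(0)}+\lambda\big([0.83-U_+]_+-[0.83-U_-]_+\big),\qquad \lambda=\frac{\hat\sigma}{\hat\tau}\sqrt{\frac{p}{2nm}} .
\end{equation}

\section{Theory}\label{sec:theory}

We begin with the finite-sample guarantee and the size of the gain. We then turn to many candidates, to confidence intervals, and to the case of few controls.

\subsection{Assumptions}

The results on \eqref{eq:est} use the Gaussian model.

\begin{assumption}\label{as:gauss}
The errors $v\sim\mathcal N(0,\tau^2I)$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$ are independent. The parameters $\theta\in\mathbb R$, $\beta,\gamma\in\mathbb R^p$ and $\tau,\sigma>0$ are unknown and unrestricted.
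\end{assumption}

In this model, controls that both regressions should include, such as an intercept, can be projected out first. This lowers $n$ and $p$ by their number.

The results on \eqref{eq:many} concern sequences of models in which every quantity may change with $n$.

\begin{assumption}\label{as:asym}
As $n\to\infty$, $\kappa\to\kappa_0\in(0,1)$ and the following hold.
\begin{enumerate}
\item The pairs $(v_i,\epsilon_i)$ are independent and centered, with $\E[v_i\epsilon_i]=0$. Put $\tau^2=\E\|v\|^2/n$ and $\sigma^2=\E\|\epsilon\|^2/n$. The variables $v_i/\tau$ and $\epsilon_i/\sigma$ are uniformly sub-Gaussian, and $\sum_i\E[v_i^2\epsilon_i^2]/(n\tau^2\sigma^2)\to\omega^2>0$.
\item Let $D=P-\kappa I$. Whenever each of $b,b'$ is one of the vectors $(\E v_i^2/\tau^2)_i$ and $(\E\epsilon_i^2/\sigma^2)_i$,
\begin{equation*}
\sum_iD_{ii}^2=o(n),\qquad \sum_iD_{ii}b_i=o(\sqrt n),\qquad \sum_{i,j}D_{ij}^2b_ib'_j=\nu+o(n).
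\end{equation*}
\item $\|Z\gamma\|^2/\tau^2+\|Z\beta\|^2/\sigma^2=o(n^{3/2})$.
\item $\log G+\max_g\operatorname{rank}(P_g)=o(\sqrt n)$.
\end{enumerate}
\end{assumption}

For constant variances, the last two conditions of part 2 hold automatically, and the first asks for approximately equal leverages. Under Assumption~\ref{as:gauss}, part 2 can be dropped, because a rotation of the data makes the diagonal of $P$ constant. Part 3 covers all bounded signal-to-noise ratios. We do not assume that any candidate is unbiased.

\subsection{Finite-sample dominance}

Our main result is the following.

\begin{theorem}[Dominance]\label{thm:dom}
Let Assumption~\ref{as:gauss} hold and let $\nu\ge81$. Then the estimator \eqref{eq:est} satisfies
\begin{equation*}
R(\hat\theta)<R(\hat\theta^{(0)})=\frac{\sigma^2}{\tau^2(m-2)}\qquad\text{for all }\theta,\beta,\gamma,\tau,\sigma .
\end{equation*}
\end{theorem}

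In particular, there is no range of moderate bias in which the estimator falls behind the benchmark. To measure the size of the improvement, define the share of the oracle's gain collected by an estimator $\tilde\theta$,
\begin{equation*}
\Gamma(\tilde\theta)=\frac{R(\hat\theta^{(0)})-R(\tilde\theta)}{R(\hat\theta^{(0)})-R(\hat\theta^{(1)})}.
\end{equation*}

\begin{theorem}[Share of the oracle's gain]\label{thm:share}
Let Assumption~\ref{as:gauss} hold and let $\xi\sim\mathcal N(0,1)$.
\begin{enumerate}
\item Suppose that $\nu\to\infty$ and $\|Z\gamma\|^2/\tau^2+\|Z\beta\|^2/\sigma^2=o(\sqrt p)$. Then $R(\hat\theta^{(0)})-R(\hat\theta^{(1)})\sim\kappa R(\hat\theta^{(0)})$ and
\begin{equation*}
\Gamma(\hat\theta)\to1-\Var\big(\max(\xi,1/\sqrt2)\big)\approx0.880 .
\end{equation*}
\item Suppose that $\kappa\to\kappa_0\in(0,1)$. Let $\tilde\theta$ satisfy $\tilde\theta(T,Y+tT)=\tilde\theta(T,Y)+t$ for all $t$, and $R(\tilde\theta)\le R(\hat\theta^{(0)})$ at all parameter values. Then $\limsup\Gamma(\tilde\theta)<1$ at $\beta=\gamma=0$.
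\end{enumerate}
\end{theorem}

Thus most of the gain is free, although no equivariant estimator gets all of it for free. There is no conflict with the theory of superefficiency, which concerns a fixed regular model. If $\kappa\to0$, the relative gain in part 1 vanishes. If $p$ is proportional to $n$, the limiting problem has a constrained parameter space, and the unconstrained estimator is no longer admissible.

\subsection{Asymptotic risk with many candidates}

Write $\zeta=\kappa_0/(1-\kappa_0)$. We call a sequence of candidates $g=g_n$ \emph{adequate} if
\begin{equation*}
\|(I-P_g)Z\gamma\|^2/\tau^2+\|(I-P_g)Z\beta\|^2/\sigma^2=o(\sqrt n).
\end{equation*}
This is the familiar requirement that both nuisance functions be approximated with root-mean-square error $o(n^{-1/4})$.

\begin{theorem}[Many candidates]\label{thm:many}
Let Assumption~\ref{as:asym} hold and put $c_n=\sqrt n\,\tau/\sigma$. Then $c_n(\hat\theta^{(0)}-\theta)$ converges weakly to $\mathcal N(0,\omega^2+\zeta)$. Moreover:
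\begin{enumerate}
\item The sequence $c_n(\check\theta-\theta)$ is tight, and each of its weak limit points has second moment at most $\omega^2+\zeta$.
\item If $g$ is adequate, then $c_n(\hat\theta^{(g)}-\theta)$ converges weakly to $\mathcal N(0,\omega^2)$. In this case $c_n(\check\theta-\theta)$ converges weakly to a centered law with variance
\begin{equation*}
\omega^2+\zeta\Var(\max(\xi,0.83))<\omega^2+\zeta/10 .
\end{equation*}
\end{enumerate}
\end{theorem}

Adjusting for everything costs $\zeta$ in asymptotic variance. The estimator $\check\theta$ removes more than nine tenths of this cost when some candidate is adequate, and it never adds to it. Part 1 covers every sequence of biases allowed by Assumption~\ref{as:asym}, including biases of order $n^{-1/2}$.

\subsection{Confidence intervals}

Let $\widehat{\mathrm{se}}$ be a consistent standard error for the benchmark, so that $c_n^2\widehat{\mathrm{se}}^2\to\omega^2+\zeta$ in probability. If $\omega=1$, one can take $\hat\sigma/\sqrt{s_1}$. See \citet{cjn} for heteroskedastic errors. The benchmark interval is $\hat\theta^{(0)}\pm z$ with $z=\Phi^{-1}(1-\alpha/2)\widehat{\mathrm{se}}$.

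Put $\varsigma^2=\widehat{\mathrm{se}}^2-\lambda^2$. This is positive with probability tending to one, and otherwise we report the benchmark interval. For $t\ge0$, define $\ell(t)$ by
\begin{equation}\label{eq:ell}
2\Phi\big(\ell(t)/\varsigma\big)-1=\Phi\big((z-t)/\varsigma\big)-\Phi\big((-z-t)/\varsigma\big).
\end{equation}
The function $\ell$ is strictly decreasing, with $\ell(0)=z$. With $t_\pm=\lambda[-U_\pm]_+$, the proposed interval is
\begin{equation*}
\mathcal I=\hat\theta^{(0)}+t_+-t_-\ \pm\ \ell\big(\max(t_+,t_-)\big).
\end{equation*}

\begin{theorem}[Shorter valid intervals]\label{thm:ci}
Let Assumption~\ref{as:asym} hold and let $\alpha\in(0,1)$.
\begin{enumerate}
\item The interval $\mathcal I$ is never longer than the benchmark interval, and $\liminf\P[\theta\in\mathcal I]\ge1-\alpha$.
\item If some candidate is adequate, the ratio of the two lengths converges weakly to a random variable that is strictly below one with probability $3/4$.
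\end{enumerate}
\end{theorem}

Coverage holds along every sequence satisfying the assumption, so the guarantee is not merely pointwise. It averages over the treatment, which is why it is compatible with the fixed-design bounds of \citet{akk}.

\subsection{Few controls}

Theorem~\ref{thm:dom} needs many controls. A different estimator, which shrinks toward zero, shows that the benchmark is already inadmissible with two.

\begin{theorem}[Inadmissibility]\label{thm:few}
Let Assumption~\ref{as:gauss} hold, with $p\ge2$ and $m\ge3$. Put
\begin{equation*}
f=\frac{\|PY\|^2}{\|(I-P)Y\|^2},\qquad \rho=1-\frac{s_2}{\|(I-P)Y\|^2},\qquad
\varphi(f)=\min\Big\{\frac12,\frac{[p-1-(m+2)f]_+}{n+1}\Big\}.
\end{equation*}
Then $\{1-(1-\rho)\varphi(f)\}\hat\theta^{(0)}$ has strictly smaller risk than $\hat\theta^{(0)}$ at every parameter value.
\end{theorem}

\section{Applications}\label{sec:app}

The figures in this section come from the limit laws above. We have not run simulations.

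\subsection{Matched pairs}

Let $Z$ contain pair indicators, and project out the intercept. The benchmark is the within-pair estimator and the candidate is the pooled estimator. Theorem~\ref{thm:dom} applies from $163$ pairs on, whatever the pair effects are. If the pair effects are negligible, the risk of \eqref{eq:est} tends to $0.56$ times that of the within-pair estimator. The oracle attains $0.50$.

\subsection{Sparse confounding}

Let the candidates be all sets of $k$ controls. Part 4 of Assumption~\ref{as:asym} holds if $k\log p=o(\sqrt n)$, which is the usual rate condition for double selection. Take $\omega=1$ and suppose that some set of $k$ controls is adequate. The asymptotic variance of $\check\theta$ is then $45\%$ below that of the benchmark at $\kappa_0=0.5$, and $81\%$ below it at $\kappa_0=0.9$. Numerical integration shows that the $95\%$ interval is on average about $9\%$ and $15\%$ shorter, respectively. If sparsity fails, neither accuracy nor coverage is lost asymptotically.

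\section{Conclusion}

For covariate adjustment, a single causal effect can be estimated with most of the oracle's gain in precision and without any loss relative to the unbiased benchmark. Confidence intervals can be shortened on the same terms. The source of the improvement is the quadratic structure of confounding bias, which is lost when the problem is reduced to two jointly normal estimators.

The results have limits. They average over the treatment, as risks under random sampling do. Conditionally on $T$, the benchmark remains admissible. The finite-sample results use Gaussian errors, and the asymptotic ones restrict how the error variances relate to the design. Computing $U_\pm$ over all sparse sets is a best-subset problem. Finally, we have not determined the largest share of the gain that can be had for free.

\appendix
\section{SUPPLEMENTARY MATERIAL}

The procedures in Theorems~\ref{thm:dom}--\ref{thm:ci} are equivariant under $(T,Y)\mapsto(T/\tau,(Y-\theta T)/\sigma)$. Except in the proof of Theorem~\ref{thm:few}, we therefore take $\theta=0$ and $\tau=\sigma=1$. Write
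\begin{equation*}
A=[T,Y]^\intercal P[T,Y],\qquad S=[T,Y]^\intercal(I-P)[T,Y],\qquad C=A+S .
\end{equation*}
Under Assumption~\ref{as:gauss}, the three objects $A$, $s_2\sim\sigma^2\chi^2_{m-1}$ and $(s_1,\hat\theta^{(0)})$ are independent. Also $s_1\sim\tau^2\chi^2_m$, and $\hat\theta^{(0)}\sim\mathcal N(\theta,\sigma^2/s_1)$ given $s_1$. We use the standard integration-by-parts identities
\begin{equation}\label{eq:ibp}
\E[(N-\E N)H(N)]=\Var(N)\E[H'(N)],\qquad \E[XH(X)]=\E[kH(X)+2XH'(X)],
\end{equation}
for normal $N$ and $X\sim\chi^2_k$. If $X$ is noncentral $\chi_k^2$ and $H\ge0$, the second identity holds with $\ge$, by the Poisson mixture representation.

\subsection{Proof of Theorem~\ref{thm:dom}}

\begin{proof}
For a correction $H$, put $\Delta(H)=R(\hat\theta^{(0)}+H)-R(\hat\theta^{(0)})$. Let $H_\pm=h[L_\pm]_+/Q\ge0$. Then
\begin{equation*}
\Delta(H_+-H_-)=\Delta(H_+)+\Delta(-H_-)-2\E[H_+H_-]\le\Delta(H_+)+\Delta(-H_-).
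\end{equation*}
Replacing $Y$ by $-Y$ exchanges $H_+$ and $H_-$ and changes the signs of $\hat\theta^{(0)}$ and $\beta$. It therefore suffices to show that $\Delta(H_+)<0$ for all $\beta,\gamma$. Write $L=L_+$ and $\psi=[L]_+/Q$, viewed as functions of $(F_1,F_2,W)$. The condition $\nu\ge81$ gives $0\le\delta\le1/18$ and $\min(p,m)\ge81$.

\textbf{Step 1: a risk identity.} We have $\hat\theta^{(1)}-\hat\theta^{(0)}=x(A_{12}/a_1-\hat\theta^{(0)})$. Thus $\partial W/\partial\hat\theta^{(0)}=-x/h$ at fixed $(A,s_1,s_2)$, and the first identity in \eqref{eq:ibp} gives
\begin{equation}\label{eq:risk}
\Delta(h\psi)=\E\Big[\frac{x}{s_1}\big(\kappa s_2\psi^2-2\partial_W\psi\big)\Big].
\end{equation}
At fixed $(A,s_1,\hat\theta^{(0)})$ we have $s_2\partial_{s_2}=-\mathcal E$, where $\mathcal E=F_2\partial_{F_2}+\frac W2\partial_W$. The second identity gives
\begin{equation*}
\Delta(H_+)=\E\Big[\frac{x}{s_1}M\Big],\qquad M=\kappa(m-1)\psi^2-4\kappa\psi\,\mathcal E\psi-2\partial_W\psi .
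\end{equation*}
The functions $\psi$, $\mathcal E\psi$ and $\partial_W\psi$ are bounded, and $M=0$ on $\{L<0\}$. From now on we work on $\{L>0\}$ and ignore the null set where $Q$ is not differentiable. There
\begin{equation}\label{eq:supp}
F_1+F_2<2+\delta+2W .
\end{equation}
We have $\mathcal EL=W-F_2$ and $\mathcal EQ=F_21_{F_2>1}+|W|(2+|W|)\le Q$. Also $F_2-W+L\le2+\delta+W$. Hence
\begin{align}
Q^2M&=\kappa(m-1)L^2+4\kappa L\Big(F_2-W+L\frac{\mathcal EQ}{Q}\Big)-4Q+2L\,\partial_WQ\notag\\
&\le\nu L^2-4Q+L\{2\partial_WQ+4\kappa(2+\delta+W)\}.\label{eq:M}
\end{align}

\textbf{Step 2: a term with non-positive mean.} Define the vector field $V$ and the function $d$ by
\begin{align}
V&=F_1\partial_{F_1}+\{\bar\kappa(1+W)^2+\kappa F_2\}\partial_{F_2}-(1+\bar\kappa W/2)\partial_W,\label{eq:V}\\
d&=1+\kappa+p-nx-\nu+(p-3)\bar\kappa(1+W)^2/F_2 .\label{eq:d}
\end{align}
Let $\Psi=[L]_+/Q^2$ and $M_0=V\Psi+d\Psi/2$. Both $\Psi$ and $V\Psi$ are bounded, so Lemma~\ref{lem:key} gives $\E[(x/s_1)M_0\mid C]\le0$ for all $\beta,\gamma$.

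We now bound $M_0$ from below. Since $x=\kappa F_1/(\bar\kappa+\kappa F_1)$,
\begin{equation*}
p-nx=-\nu\frac{F_1-1}{1+\kappa(F_1-1)}\ge-\nu(F_1-1).
\end{equation*}
Also $(1+W)^2/F_2\ge2(1+W)-F_2$ and $(p-3)\bar\kappa=\nu-3\bar\kappa$. Together these give $d\ge\nu(L-\delta)-6\bar\kappa(1+W)$. Next,
\begin{equation*}
-VL=2+F_1+(\bar\kappa+\kappa F_2)+\bar\kappa(3W+W^2)\le Q .
\end{equation*}
Therefore
\begin{equation}\label{eq:M0}
Q^2M_0=VL-2L\frac{VQ}{Q}+\frac{Ld}{2}\ge-Q+\frac\nu2L(L-\delta)-L\Big\{2\frac{VQ}{Q}+3\bar\kappa(1+W)\Big\}.
\end{equation}

\textbf{Step 3: comparison.} By \eqref{eq:M} and \eqref{eq:M0},
\begin{equation*}
Q^2\big(M-\tfrac83M_0\big)\le-\tfrac13\nu L^2-\tfrac43Q+L\big(\tfrac43\nu\delta+B\big),
\end{equation*}
where
\begin{equation*}
B=2\partial_WQ+4\kappa(2+\delta+W)+8\bar\kappa(1+W)+\frac{16}{3}\frac{VQ}{Q}.
\end{equation*}
We claim that $B\le12\sqrt Q$. If $W>0$, then \eqref{eq:supp} gives
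\begin{equation*}
VQ\le F_1+F_2+\bar\kappa(1+W)^2-(2+W)(2+\bar\kappa W)=F_1+F_2+\bar\kappa-4-2W<0 .
\end{equation*}
Thus $B\le16+4\delta+12W\le12(2+W)$. If $W<0$, then \eqref{eq:supp} gives $W>-2$ and
\begin{equation*}
VQ\le F_1+F_2+1+2(2+|W|)\le7+\delta\le2Q .
\end{equation*}
In this case $2\partial_WQ\le-8$, so $B\le4\delta+32/3\le24$. The claim follows from $\sqrt Q\ge2+|W|$.

Finally, $\frac43\nu\delta\le\frac23\nu\delta\sqrt Q=(\frac43\sqrt\nu-12)\sqrt Q$. We conclude that, almost everywhere,
\begin{equation*}
M\le\frac83M_0-\frac{(\sqrt\nu L-2\sqrt Q)^2}{3Q^2}1_{L>0}.
\end{equation*}
The last term is nonzero on an open set. Multiplying by $x/s_1$ and taking expectations, first conditionally on $C$, gives $\Delta(H_+)<0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:share}}

\begin{proof}
\textbf{Part 1.} Identity \eqref{eq:risk} also holds for $\psi=W$, which gives $\hat\theta^{(1)}$, and for $\psi=([L_+]_+-[L_-]_+)/Q$, which gives $\hat\theta$. In both cases $|\psi|\le|W|$, and $|\partial_W\psi|$ is bounded by a universal constant.

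Put $\eta=\sqrt{\kappa s_2}\,W$. Given $T$, the variables $\eta,a_2,s_2$ are independent. The variable $a_2$ is $\chi^2_{p-1}$ with noncentrality at most $\|Z\beta\|^2=o(\sqrt p)$. The variable $\eta$ is normal with variance one, and its mean is at most $|T^\intercal Z\beta|/\sqrt{a_1}$ in absolute value. This bound tends to zero in every $L^k$. The factors $a_1/p$, $m/s_1$ and $n/(a_1+s_1)$ tend to one in every $L^k$, and their product is $(m/\kappa)x/s_1$. Hence $m/\kappa$ times the integrand in \eqref{eq:risk} is uniformly integrable.

By the central limit theorem, $\sqrt\nu(F_1-1,F_2-1,W)$ converges weakly to $\mathcal N(0,\operatorname{diag}(2,2,1))$. Thus $Q\to4$ and $\sqrt\nu L_\pm\to\sqrt8(c-\xi_\pm)$, where $c=1/\sqrt2$ and $\xi_\pm$ are independent standard normals. For $\psi=W$ we obtain $(m/\kappa)\Delta\to1-2=-1$. For the other choice,
\begin{equation*}
\frac m\kappa\Delta\to\E\Big[\tfrac12\big([c-\xi_+]_+-[c-\xi_-]_+\big)^2-1_{\xi_+<c}-1_{\xi_-<c}\Big]=\Var([c-\xi]_+)-2\Phi(c).
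\end{equation*}
Since $\max(\xi,c)=\xi+[c-\xi]_+$ and $\operatorname{Cov}(\xi,[c-\xi]_+)=-\Phi(c)$, the limit equals $\Var(\max(\xi,c))-1$.

\textbf{Part 2.} Let $\E_0$ denote expectation at $\beta=\gamma=0$. By equivariance, $H=\tilde\theta-\hat\theta^{(1)}$ is a function of $T$ and $Y-\hat\theta^{(1)}T$. Under $\E_0$ it is independent of $\hat\theta^{(1)}$ given $T$. Hence $R(\tilde\theta)=R(\hat\theta^{(1)})+\E_0H^2$ at this parameter value.

Let $\E_1$ refer to the mixture in which $Z\gamma=Z\beta\sim\mathcal N(0,tP)$, with $t=k/\sqrt p$ for a fixed $k>0$. Its likelihood ratio has second moment $(1-4t^2)^{-p/2}\to e^{2k^2}$ under $\E_0$. We have $\E_1\hat\theta^{(1)}=\frac{t}{1+t}\E_1x\ge\frac{t\kappa}{1+t}$, while the risk bound gives $|\E_1\tilde\theta|\le(m-2)^{-1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\liminf n\E_0H^2\ge e^{-2k^2}\big[k\sqrt{\kappa_0}-(1-\kappa_0)^{-1/2}\big]_+^2 .
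\end{equation*}
This is positive for large $k$. Since $n\{R(\hat\theta^{(0)})-R(\hat\theta^{(1)})\}\to\kappa_0/(1-\kappa_0)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}
The statements on $\hat\theta^{(0)}$ and $\hat\theta^{(g)}$ follow from Lemma~\ref{lem:limit}. Along a subsequence as in that lemma, $\sqrt n\check\theta$ converges weakly to
\begin{equation*}
\omega\xi_0+\sqrt{\zeta/2}\,(\eta_+-\eta_-),\qquad \eta_\pm=\max(\xi_\pm,0.83-u_\pm).
\end{equation*}
The variables $\eta_\pm$ are independent and have non-negative means, so $\E(\eta_+-\eta_-)^2\le\E\eta_+^2+\E\eta_-^2$. The function
\begin{equation*}
t\mapsto\E\max(\xi,t)^2=t^2\Phi(t)+t\Phi'(t)+1-\Phi(t)
\end{equation*}
has derivative $2t\Phi(t)$, tends to one at $-\infty$, and is below $0.99$ at $t=0.83$. It is therefore at most one for all $t\le0.83$. Since $u_\pm\ge0$, part 1 follows. If some candidate is adequate, then $u_\pm=0$ along every subsequence. Part 2 follows from $\Var(\max(\xi,0.83))\approx0.096$.
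\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}

\begin{proof}
The statement on length follows from $\ell\le z$. For coverage, pass to a subsequence as in Lemma~\ref{lem:limit} and measure all quantities in units of $\lambda$. In the limit, the error of the benchmark is
\begin{equation*}
X=N_0+\xi_+-\xi_-,
\end{equation*}
where $N_0\sim\mathcal N(0,2\omega^2/\zeta)$ is independent of $\xi_\pm$. Moreover $\varsigma^2=\Var(N_0)+1$, $\P[|X|\le z]=1-\alpha$, and $\xi_\pm+t_\pm=\max(\xi_\pm,-u_\pm)$. Since $N_0$ has a density, the coverage probability converges to the last term of the chain
\begin{equation}\label{eq:chain}
\P[|X|\le z]\ \le\ \P[|X-t_-|\le\ell(t_-)]\ \le\ \P[|X+t_+-t_-|\le\ell(\max(t_+,t_-))].
\end{equation}
The two outer terms are symmetric in $(u_+,u_-)$. It thus suffices to prove \eqref{eq:chain} for $u_+\ge u_-$.

For the first inequality, condition on $\xi_-$. The two events agree if $t_-=0$. If $t_->0$, then $X-t_-=N_0+\xi_++u_-$ has law $\mathcal N(u_-,\varsigma^2)$, and Lemma~\ref{lem:shift} applies with $t=t_-$.

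For the second inequality, condition on $\xi_+$ and $\xi_-$. We may assume that $t_+>0$. Then $N=-(X+t_+-t_-)$ is normal with variance below $\varsigma^2$ and with mean $u_++\max(\xi_-,-u_-)\ge0$. Also $|X-t_-|=|N+t_+|$. If $t_+\ge t_-$, apply Lemma~\ref{lem:shift} with $t=t_+$ and use $\ell(t_-)\le z$. If $t_+<t_-$, both events have half-length $\ell(t_-)$, and the inequality holds because the mean of $N$ is closer to zero than that of $N+t_+$. This proves part 1.

In part 2 we have $u_\pm=0$. The limiting ratio is $\ell(\max(0,-\xi_+,-\xi_-))/z$, which is below one unless both $\xi_+$ and $\xi_-$ are non-negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}

\begin{proof}
Here the parameters are general. Put $q=\|PY\|^2$ and $y=S_{22}=s_2+s_1(\hat\theta^{(0)})^2$, so that $f=q/y$ and $1-\rho=s_2/y$. Let $w=\rho(1-\rho)/s_1$, which is integrable because $m\ge3$. The correction is $H=-(1-\rho)\varphi\hat\theta^{(0)}$, and $H^2=s_2w\varphi^2$. Applying \eqref{eq:ibp} in $\hat\theta^{(0)}$ and in $s_2$ gives
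\begin{align*}
2\E[H(\hat\theta^{(0)}-\theta)]&=\sigma^2\E\big[w(2\varphi+4f\varphi')-2(1-\rho)^2\varphi/s_1\big],\\
\E[H^2]&=\sigma^2\E\big[w\{(m-3+4\rho)\varphi^2-4(1-\rho)f\varphi\varphi'\}\big].
\end{align*}
Let $\bar\varphi=\varphi-\varphi^2/2$, which is non-negative and non-increasing. Since $\varphi>0$ with positive probability,
\begin{equation}\label{eq:few}
\Delta(H)<\sigma^2\E\big[w\{(m+1)\varphi^2+2\varphi+4f\bar\varphi'\}\big].
\end{equation}

Let $\sigma_Y^2=\theta^2\tau^2+\sigma^2$. The variable $q/\sigma_Y^2$ is noncentral $\chi^2_p$ and independent of $S$. Hence
\begin{equation*}
\E[w(p\bar\varphi+2f\bar\varphi')]\le\E[w\bar\varphi\,q/\sigma_Y^2]=\E[wf\bar\varphi\,y/\sigma_Y^2].
\end{equation*}
Now regress $(I-P)T$ on $(I-P)Y$. We have $y\sim\sigma_Y^2\chi^2_m$. Given $y$, the slope is normal with constant mean and variance proportional to $1/y$. The residual sum of squares is independent of both. Given $q$, the slope and the residual sum of squares, $y$ is therefore gamma distributed with shape $(m+1)/2$ and rate at least $1/(2\sigma_Y^2)$. With these three quantities fixed, $y\partial_ys_1=\rho s_1$ and $y\partial_y\rho=\rho(1-\rho)$, so $y\partial_yw=(1-3\rho)w$. Integration by parts gives
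\begin{equation*}
\E[wf\bar\varphi\,y/\sigma_Y^2]\le\E\big[w\{(m+1-6\rho)f\bar\varphi-2f^2\bar\varphi'\}\big].
\end{equation*}
Combining the last two displays,
\begin{equation*}
\E[-2wf(1+f)\bar\varphi']\ge\E[w\{p-(m+1)f\}\bar\varphi].
\end{equation*}
Let $c=(p-1)/(m+2)$. On the support of $\varphi$ we have $f\le c$ and $\varphi\le(c-f)/(1+c)$. There,
\begin{equation*}
p-(m+1)f=1+c+(m+1)(c-f)\ge(1+c)\{1+(m+1)\varphi\}.
\end{equation*}
It follows that $\E[-2wf\bar\varphi']\ge\E[w\{1+(m+1)\varphi\}\bar\varphi]$. Substituting into \eqref{eq:few} gives
\begin{equation*}
\Delta(H)<\sigma^2\E[w\varphi^2\{(m+1)\varphi-m\}]\le0 .\qedhere
\end{equation*}
\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:mono}
Let Assumption~\ref{as:gauss} hold with $p\ge3$. The law of $(A,S)$ has a density $\Lambda(A)$ with respect to its law at $\beta=\gamma=0$. The function $\Lambda$ is smooth on positive definite matrices and bounded on bounded sets. Its derivative in every direction $uu^\intercal$, $u\in\mathbb R^2$, is non-negative.
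\end{lemma}

\begin{proof}
The matrix $S$ is independent of $A$, and its law does not depend on $\beta,\gamma$. We have $A=X^\intercal X$, where $X\in\mathbb R^{p\times2}$ has independent normal entries with unit variance and some mean matrix $\Xi$. Averaging the likelihood ratio of $X$ over Haar measure on the orthogonal group gives
\begin{equation*}
\Lambda(X^\intercal X)=e^{-\|\Xi\|_F^2/2}\int e^{\operatorname{tr}(\Xi^\intercal OX)}\,dO .
\end{equation*}
Taking $X$ to be $A^{1/2}$ padded with zeros shows smoothness and boundedness. The right-hand side is convex in $X$. Let $e$ be a unit vector orthogonal to the columns of $X$. Evaluating at $X+teu^\intercal$ shows that $t\mapsto\Lambda(A+t^2uu^\intercal)$ is convex. It is also even, so it is minimized at $t=0$.
\end{proof}

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:gauss} hold with $p\ge4$ and $m\ge3$, and define $V$ and $d$ by \eqref{eq:V} and \eqref{eq:d}. Let $\Psi(F_1,F_2,W)\ge0$ be locally Lipschitz, with $\Psi$ and $V\Psi$ bounded. Then, for all $\beta,\gamma$,
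\begin{equation*}
\E\Big[\frac{x}{s_1}\Big(V\Psi+\frac d2\Psi\Big)\Bigm|C\Big]\le0 .
\end{equation*}
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{\kappa s_2}\,W=\sqrt{xs_1}\,(A_{12}/a_1-\hat\theta^{(0)})$. The matrix $C$ is equivalent to the triple
\begin{equation*}
C_{11}=a_1+s_1,\qquad C_{12}/C_{11}=\hat\theta^{(1)},\qquad C_{22}-C_{12}^2/C_{11}=a_2+s_2+\eta^2 .
\end{equation*}
For fixed $C$, the variables $(F_1,F_2,W)\in(0,\infty)^2\times\mathbb R$ are smooth coordinates for $A$.

Suppose first that $\beta=\gamma=0$. Then $a_1,s_1,a_2,s_2,\eta$ and $\sqrt{C_{11}}\hat\theta^{(1)}$ are independent, with laws $\chi^2_p$, $\chi^2_m$, $\chi^2_{p-1}$, $\chi^2_{m-1}$, $\mathcal N(0,1)$ and $\mathcal N(0,1)$. Hence $(F_1,F_2,W)$ is independent of $C$. Its density is proportional to $\pi/F_1$, where
\begin{equation*}
\pi=F_1^{p/2}(\bar\kappa+\kappa F_1)^{-n/2}F_2^{(p-3)/2}J^{-(n-1)/2},\qquad J=1+\kappa F_2/\bar\kappa+\kappa W^2 .
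\end{equation*}
For general $\beta,\gamma$, the conditional density given $C$ is proportional to $\Lambda\pi/F_1$. Since $x/s_1=\kappa F_1/(\bar\kappa C_{11})$, we must show that
\begin{equation}\label{eq:goal}
\int(V\Psi+d\Psi/2)\,\pi\Lambda\le0 .
\end{equation}
Direct computation gives $VJ=\kappa J$ and $\operatorname{div}V=1+\kappa-\bar\kappa/2$. It follows that $\operatorname{div}V+V\log\pi=d/2$, so the integrand in \eqref{eq:goal} equals $\Lambda\operatorname{div}(\Psi\pi V)$.

We next show that $V\Lambda\ge0$. Let $u_1=\sqrt{xs_1}$ and $u_2=u_1\hat\theta^{(0)}-\sqrt{\kappa s_2}$. Move $(A,S)$ in the direction $(uu^\intercal,-uu^\intercal)$, which keeps $C$ fixed. Then $\dot a_1=-\dot s_1=xs_1$, so $\dot F_1=F_1$. Differentiating the minima that define $s_2$ and $a_2$ gives
\begin{equation*}
\dot s_2=-(u_2-u_1\hat\theta^{(0)})^2=-\kappa s_2,\qquad \dot a_2=(u_2-u_1A_{12}/a_1)^2=\kappa s_2(1+W)^2 .
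\end{equation*}
Hence $\dot F_2=\bar\kappa(1+W)^2+\kappa F_2$. As $a_2+s_2+\eta^2$ is fixed, $\dot\eta=-\sqrt{\kappa s_2}(1+W/2)$ for $\eta\ne0$, and by continuity everywhere. Thus $\dot W=-(1+\bar\kappa W/2)$. This direction is exactly $V$, so $V\Lambda\ge0$ by Lemma~\ref{lem:mono}.

For compactly supported $\Psi$, integration by parts now gives \eqref{eq:goal}. In general, multiply $\Psi$ by the cutoff $\chi(r^{-1}\log F_1)\chi(r^{-1}\log F_2)\chi(r^{-1}\log J)$, where $\chi\ge0$ is smooth and compactly supported with $\chi(0)=1$. Applying $V$ to the cutoff gives a term bounded by a constant times $r^{-1}\{1+(1+W)^2/F_2\}$. The function $\pi$ is integrable because $m\ge3$. The function $(1+W)^2/F_2=(p/m)(\sqrt{s_2}+\eta/\sqrt\kappa)^2/a_2$ is integrable against $\pi$ because $p\ge4$. Since $\Lambda$ is bounded for fixed $C$, we may let $r\to\infty$ by dominated convergence.
\end{proof}

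\begin{lemma}\label{lem:limit}
Let Assumption~\ref{as:asym} hold. Then $\sqrt n\lambda\to\sqrt{\zeta/2}$ in probability. Every subsequence has a further subsequence and constants $u_\pm\in[0,\infty]$ such that, weakly,
\begin{equation*}
\big(\sqrt n\hat\theta^{(0)},\,U_+,\,U_-\big)\to\big(\omega\xi_0+\sqrt{\zeta/2}\,(\xi_+-\xi_-),\ u_++\xi_+,\ u_-+\xi_-\big),
\end{equation*}
where $\xi_0,\xi_+,\xi_-$ are independent standard normals. If $g$ is adequate, then $u_\pm=0$ and $\sqrt n\hat\theta^{(g)}\to\omega\xi_0$ weakly.
\end{lemma}

\begin{proof}
Let $E=[v,\epsilon]$, $\Theta=[Z\gamma,Z\beta]$ and $K=E^\intercal DE$.

\textbf{Step 1: a central limit theorem.} We show that
\begin{equation}\label{eq:clt}
\Big(\frac{v^\intercal\epsilon}{\sqrt n},\frac{K_{11}}{\sqrt{2\nu}},\frac{K_{22}}{\sqrt{2\nu}},\frac{K_{12}}{\sqrt\nu}\Big)\to\mathcal N\big(0,\operatorname{diag}(\omega^2,1,1,1)\big).
\end{equation}
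By part 2 of the assumption, the contribution of the diagonal of $D$ to $K$ has mean $o(\sqrt n)$ and variance $o(n)$, so it can be dropped. Parts 1 and 2 then show that the covariance matrix converges to the stated limit.

Any linear combination of the four statistics is now affine in each of the independent centered vectors $(v_i,\epsilon_i,v_i\epsilon_i)$. The coefficient of the $i$th vector has third absolute moment $O(n^{-3/2})$, because $\sum_jD_{ij}^2\le1$ and fourth moments are bounded. Following Lindeberg, replace these vectors one at a time by Gaussian vectors with the same covariance. The characteristic function changes by $O(n^{-1/2})$ in total. What remains is a linear form plus a centered quadratic form in a standard Gaussian vector. The quadratic form has operator norm $O(n^{-1/2})$, and diagonalizing it gives \eqref{eq:clt}.

\textbf{Step 2: the benchmark.} We have $S=\bar\kappa E^\intercal E-K=mI+O_P(\sqrt n)$. This gives the limit of $\sqrt n\lambda$ and
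\begin{equation*}
\sqrt n\hat\theta^{(0)}=v^\intercal\epsilon/\sqrt n-\sqrt nK_{12}/m+o_P(1).
\end{equation*}
Let $w_\pm=(1,\mp1)^\intercal/\sqrt2$. By \eqref{eq:clt}, $v^\intercal\epsilon/\sqrt n$ and $w_\pm^\intercal Kw_\pm/\sqrt{2\nu}$ converge jointly to $\omega\xi_0$ and $\xi_\pm$. Since $w_+^\intercal Kw_+-w_-^\intercal Kw_-=-2K_{12}$, the limit of $\sqrt n\hat\theta^{(0)}$ is as stated.

\textbf{Step 3: the candidates.} We have $Y_\pm=(\Theta+E)\hat w_\pm$ with $\hat w_\pm=w_\pm+O_P(n^{-1/2})$. By construction, $\hat w_\pm^\intercal S\hat w_\pm=m$. Hence
\begin{equation*}
\|E\hat w_\pm\|^2-n=(n/m)\,\hat w_\pm^\intercal K\hat w_\pm .
\end{equation*}
Let $\Pi_g$ project onto the span of the range of $P_g$ and the columns of $\Theta$. The unit sphere of this span has a $1/2$-net with at most $5^{\operatorname{rank}(P_g)+2}$ points. Sub-Gaussian tails, a union bound and part 4 give $\max_g\|\Pi_gE\|_F^2=o_P(\sqrt n)$. Part 3 gives $\|\Theta(\hat w_\pm-w_\pm)\|=o_P(n^{1/4})$. Therefore, uniformly in $g$,
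\begin{align*}
\|(I-P_g)Y_\pm\|^2&=\|(\Pi_g-P_g)Y_\pm\|^2+\|E\hat w_\pm\|^2-\|\Pi_gE\hat w_\pm\|^2\\
&=\big(\|(I-P_g)\Theta w_\pm\|+o_P(n^{1/4})\big)^2+\|E\hat w_\pm\|^2+o_P(\sqrt n).
\end{align*}
Define the deterministic numbers $u_{\pm,n}=\sqrt{m/(2np)}\min_g\|(I-P_g)\Theta w_\pm\|^2\ge0$. Then
\begin{equation*}
U_\pm=\big(\sqrt{u_{\pm,n}}+o_P(1)\big)^2+w_\pm^\intercal Kw_\pm/\sqrt{2\nu}+o_P(1).
\end{equation*}
Choose a subsequence along which both $u_{\pm,n}$ converge in $[0,\infty]$. If $g$ is adequate, the limits are zero. The same decomposition then shows that the Gram matrix of $(I-P_g)[T,Y]$ equals $E^\intercal E+o_P(\sqrt n)$, which gives the limit of $\hat\theta^{(g)}$.
\end{proof}

\begin{lemma}\label{lem:shift}
Fix $z,\varsigma>0$ and $t\ge0$, and define $\ell(t)$ by \eqref{eq:ell}. If $N$ is normal with non-negative mean and variance in $(0,\varsigma^2]$, then
\begin{equation*}
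\P[|N|\le\ell(t)]\ge\P[|N+t|\le z].
\end{equation*}
\end{lemma}

\begin{proof}
The intervals $I_1=[-\ell(t),\ell(t)]$ and $I_2=[-z-t,z-t]$ have the same probability under $\mathcal N(0,\varsigma^2)$. This forces $\ell(t)\ge z-t$, so $I_2\setminus I_1\subset(-\infty,-\ell(t))$. The density of $N$ with respect to $\mathcal N(0,\varsigma^2)$ is proportional to $y\mapsto e^{-k_1y^2+k_2y}$ for some $k_1,k_2\ge0$. On $I_1$ this function is at least its value at $-\ell(t)$, and on $I_2\setminus I_1$ it is at most that value. Thus $\P[N\in I_1\setminus I_2]\ge\P[N\in I_2\setminus I_1]$.
\end{proof}

\end{document}
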